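\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Simpler Proof of the Loss Formula and the Optimal Coefficient
in Prior-Guided Gradient Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Black-box adversarial attacks estimate gradients from function values, often
with help from a surrogate model. The main theorem of Dong, Cheng, Pang, Su and
Zhu gives the loss of the random gradient-free estimator for every sampling
distribution on the unit sphere, and leads to a closed form for the best bias
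towards the surrogate gradient. We give a simpler proof of both statements under
the original hypotheses. The loss formula comes from squaring an average of
projections. For the optimal bias, we rescale the estimator to have mean
component one along the gradient. Its second moment is then a convex parabola,
and the two slopes at the ends of that parabola give the closed form and both of
its thresholds. The same argument covers gradient averaging and the
data-dependent prior, and so replaces four separate analyses of rational
functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

An adversary who cannot differentiate a classifier has two substitutes for its
gradient. The gradient of a surrogate model costs no queries, but it may point
the wrong way. The random gradient-free (RGF) estimator~\cite{nesterov} uses the
target model itself, but it needs many queries in high dimension.

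Dong et al.~\cite{dong}, extending Cheng et al.~\cite{cheng19}, combine the two
in their prior-guided random gradient-free (PRGF) methods. Their main theorem
\cite[Theorem~1]{dong} expresses the loss of the RGF estimator through the second
moment of the sampling distribution. Minimizing this loss gives the coefficient
$\lambda^*$ on which their algorithm runs \cite[Eq.~(12)]{dong}. Their proof
first treats linear functions and then passes to differentiable ones by a second
lemma. It continues by finding the stationary points of a rational function,
deciding when each is feasible, and comparing the stationary value with both
endpoint values through explicit factorizations.

The last part can be avoided by a change of variable. We describe the estimator
by the \textbf{share $p$ of its mean gradient component that comes from the
prior}. The loss is an increasing function of a convex quadratic in $p$, so there
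are no candidates to compare. Our contributions are these:
\begin{itemize}
\item[1)] We prove the loss formula and the formula for $\lambda^*$ from the
definitions, assuming differentiability at one point only. The whole proof is
Section~\ref{sec:frame} and Appendix~\ref{app:main}.
\item[2)] We obtain the other two theorems and the other three coefficients
of~\cite{dong} in the same way, including two endpoint cases missing from one of
them.
\item[3)] We use the convexity to show that the sampling family chosen
in~\cite{dong} is minimax among all distributions on the sphere.
\end{itemize}

Section~\ref{sec:back} fixes notation and credits earlier work, and
Section~\ref{sec:frame} describes the rescaling. The results are stated in
Sections~\ref{sec:methods} and~\ref{sec:ext}. Section~\ref{sec:comp} compares the
proofs with the existing ones.

\section{Background}\label{sec:back}

\subsection{Setup}

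Let $f:\R^D\to\R$ be measurable and differentiable at $x$. As in~\cite{dong}, the
gradient $g=\nabla f(x)$ is nonzero. Write $e=g/\|g\|$, where $\|\cdot\|$ is the
Euclidean norm. The prior is a fixed unit vector $v$, with its sign chosen so
that $\alpha=v^\top e\ge0$. Given $q\ge1$ independent, identically distributed
unit vectors $u_1,\dots,u_q$, the RGF estimator and the sampling matrix are
\begin{equation}\label{eq:rgf}
\hat g=\frac1q\sum_{i=1}^q\frac{f(x+\sigma u_i)-f(x)}{\sigma}\,u_i,
\qquad \bC=\E[u_1u_1^\top].
\end{equation}
Note that $\Tr\bC=1$. The loss of a random vector $X$ is
\begin{equation}\label{eq:loss}
L(X)=\min_{b\ge0}\E\|g-bX\|^2 .
\end{equation}

\subsection{Gradient Estimation with a Prior}

The loss formula and $\lambda^*$ are due to~\cite{cheng19,dong}, whose proof is
the only earlier one known to us. The closest other analysis is that of
Maheswaranathan et al.~\cite{ges}, for Gaussian directions and a quadratic model
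of $f$. They absorb the scale into the mixing weights and find two thresholds
from the Karush--Kuhn--Tucker conditions of a quadratic program. The idea of
reparameterizing such a problem thus appears in their work, though our
substitution is different. Cheng et al.~\cite{cheng21} analyze the projection of
the gradient onto the span of the queried directions, and Ryabchenko et
al.~\cite{cvzod} use the prior in a control variate. Both estimators differ from
Eq.~\eqref{eq:rgf}.

\subsection{Random Projections and Fractional Programs}

We borrow two ideas. The second moment of an average of independent projections
underlies the parallel method of Richt\'arik and Tak\'a\v{c}~\cite{rt} for linear
systems, where the weights $1/q$ and $1-1/q$ already occur; see
also~\cite{moorman}. Rescaling so that one term of a ratio equals one is the
transformation of Charnes and Cooper~\cite{cc} and Schaible~\cite{schaible},
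familiar from maximizing a Sharpe ratio. No result of these papers, or
of~\cite{dong}, is assumed below.

\section{Gradient Estimation Framework}\label{sec:frame}

Suppose that $0<\E\|X\|^2<\infty$. The objective in Eq.~\eqref{eq:loss} is
$\|g\|^2-2b\,\E[g^\top X]+b^2\E\|X\|^2$. Hence, with $t_+=\max(t,0)$,
\begin{equation}\label{eq:vertex}
L(X)=\|g\|^2-\frac{(\E[g^\top X])_+^2}{\E\|X\|^2}.
\end{equation}
Call $m=\E[e^\top X]$ the \emph{signal} of $X$. For $m>0$, Eq.~\eqref{eq:vertex}
reads
\begin{equation}\label{eq:K}
L(X)=\|g\|^2\Big(1-\frac1K\Big),\qquad K=\E\|X/m\|^2,
\end{equation}
and for $m=0$ we set $K=\infty$. Minimizing the loss therefore means minimizing
$K$, the second moment at unit signal. In each application $K$ is a convex
parabola.

\begin{lemma}\label{lem:par}
Let $K(p)$ be a convex polynomial of degree at most two, with $K'(0)=-cU$ and
$K'(1)=cW$ for some $c>0$. On $[0,1]$ it is minimized at $p=0$ if $U\le0$, at
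$p=1$ if $W\le0$, and otherwise where $p:(1-p)=U:W$.
\end{lemma}
\begin{proof}
The derivative $K'(p)=c\,(Wp-U(1-p))$ is nondecreasing.
\end{proof}

\section{Methods}\label{sec:methods}

\subsection{PRGF with Biased Sampling}

For $D\ge2$, biased sampling draws the directions from a distribution with
\begin{equation}\label{eq:mix}
\bC=\lambda vv^\top+\frac{1-\lambda}{D-1}(\bI-vv^\top),\qquad\lambda\in[0,1].
\end{equation}
Parts (a) and (b) below are Theorem~1 and Eq.~(12) of~\cite{dong}.

\begin{theorem}\label{thm:main}
(Proof in Appendix~\ref{app:main})

(a) For every sampling distribution on the unit sphere with $g^\top\bC g>0$,
\begin{equation}\label{eq:main}
\lim_{\sigma\to0}L(\hat g)=\|g\|^2-
\frac{(g^\top\bC g)^2}{(1-\frac1q)\,g^\top\bC^2g+\frac1q\,g^\top\bC g}.
\end{equation}
If $g^\top\bC g=0$, then $L(\hat g)=\|g\|^2$ for every $\sigma\ne0$.

(b) Let $N=D+2q-2$. Over the family~\eqref{eq:mix}, the limiting loss is
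minimized by
\begin{equation}\label{eq:lambda}
\lambda^*=
\begin{cases}
0&\text{if }\alpha^2\le 1/N,\\[2pt]
1&\text{if }\alpha^2\ge(2q-1)/N,\\[2pt]
\dfrac{(1-\alpha^2)(N\alpha^2-1)}{2Dq\alpha^2-DN\alpha^4-1}&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

To pass from (a) to (b), put $m=e^\top\bC e$ and $\bB=\bC/m$. Then $\Tr\bB=1/m$,
so the right side of Eq.~\eqref{eq:main} equals $\|g\|^2(1-1/K)$ with
\begin{equation}\label{eq:convex}
\boxed{\,qK=(q-1)\|\bB e\|^2+\Tr\bB.\,}
\end{equation}
This is a convex quadratic function of $\bB$. As $\lambda$ varies, $\bB$ moves
along a segment. The thresholds in Eq.~\eqref{eq:lambda} are the values of
$\alpha^2$ at which the slope at one end of the segment vanishes.

\begin{remark}\label{rem:mono}
The proof also gives the monotonicity noted in~\cite{dong}: $\lambda^*$ is
nondecreasing in $\alpha^2$, and nonincreasing in $q$ when $\alpha^2>1/D$
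(Appendix~\ref{app:mono}).
\end{remark}

\subsection{PRGF with Gradient Averaging}

Gradient averaging samples the $u_i$ uniformly and adds the prior afterwards:
\begin{equation}\label{eq:ga}
\hat g_\mu=\mu v+(1-\mu)\,\hat g/\|\hat g\|,\qquad\mu\in[0,1],
\end{equation}
where $0/\|0\|$ means $0$. Let $w$ be the normalization of
$\sum_i(u_i^\top e)u_i$, and let $\beta=\E[e^\top w]$. (This number is written
$\E[\beta]$ in~\cite{dong}.) The next statement is Theorem~2 and Eq.~(15)
of~\cite{dong}.

\begin{theorem}\label{thm:ga}
(Proof in Appendix~\ref{app:ga}) If the $u_i$ are uniform on the unit sphere of
$\R^D$, then, with $\rho=\alpha\beta$,
\begin{equation}\label{eq:galoss}
\lim_{\sigma\to0}L(\hat g_\mu)=\|g\|^2\left(1-
\frac{(\mu\alpha+(1-\mu)\beta)^2}{\mu^2+(1-\mu)^2+2\mu(1-\mu)\rho}\right).
\end{equation}
If $\alpha=\beta=1$, every $\mu$ is optimal. Otherwise a minimizer is
\[
\mu^*=\frac{\alpha(1-\beta^2)}{\alpha(1-\beta^2)+\beta(1-\alpha^2)}.
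\]
\end{theorem}

\section{Extensions}\label{sec:ext}

\subsection{Data-dependent Prior}

A data-dependent prior is a subspace $T$ of dimension $d\ge1$. Let $\Pi$ be the
orthogonal projection onto $T$, and put $A=\|\Pi e\|$ and
$\alpha_1=v^\top\Pi e$.

\begin{proposition}\label{prop:dp}
(Proof in Appendix~\ref{app:main}) Let $v\perp T$ and
$\bC=\lambda vv^\top+(1-\lambda)\Pi/d$. Put
\begin{equation}\label{eq:UW}
U=(d+2q-2)\alpha^2-A^2,\qquad W=(2q-1)A^2-d\alpha^2 .
\end{equation}
The limiting loss is minimized by $\lambda^*=0$ if $U\le0$, by $\lambda^*=1$ if
$W\le0$, and otherwise by
\begin{equation}\label{eq:lambdadp}
\lambda^*=\frac{A^2U}{A^2U+d\alpha^2W}
=\frac{A^2\big((d+2q-2)\alpha^2-A^2\big)}
{2\alpha^2A^2(dq+q-1)-A^4-d^2\alpha^4}.
\end{equation}
\end{proposition}

This is Eq.~(22) of~\cite{dong}. The derivation there drops the cross term of
$\|\bC e\|^2$, so it minimizes exactly the function that arises when $v\perp T$.
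Remark~\ref{rem:cross} covers a general $v$.

\begin{theorem}\label{thm:gadp}
(Proof in Appendix~\ref{app:ga}) Let $T$ be any subspace with $A>0$, and let the
$u_i$ be uniform on its unit sphere. Then Eq.~\eqref{eq:galoss} holds with
$\rho=\alpha_1\beta/A^2$. The limiting loss is minimized by $\mu^*=0$ if
$\alpha\le\rho\beta$, by $\mu^*=1$ if $\beta\le\rho\alpha$, and otherwise by
\begin{equation}\label{eq:mudp}
\mu^*=\frac{\alpha-\rho\beta}{(\alpha-\rho\beta)+(\beta-\rho\alpha)}
=\frac{A^2\alpha-\alpha_1\beta^2}{(A^2-\alpha_1\beta)(\alpha+\beta)}.
\end{equation}
\end{theorem}

This is Theorem~3 and the exact part of Eq.~(26) of~\cite{dong}, with the
endpoint cases added. They are needed because the fraction can leave $[0,1]$. For
instance, it is negative when $\alpha=0<\alpha_1$.

\subsection{Arbitrary Sampling Distributions}

In~\cite{dong} the family~\eqref{eq:mix} is a modeling choice. Convexity
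justifies it, through the group averaging that is standard in optimal
design~\cite{pukelsheim}.

\begin{proposition}\label{prop:minimax}
(Proof in Appendix~\ref{app:minimax}) Fix $D\ge2$, $q$, $v$, $\alpha$ and
$\|g\|$. Among all distributions on the unit sphere, those satisfying
Eq.~\eqref{eq:mix} with $\lambda=\lambda^*$ minimize the supremum of the limiting
loss over all unit vectors $e$ with $v^\top e=\alpha$.
\end{proposition}

\section{Comparison with Existing Proofs}\label{sec:comp}

\textbf{The loss formula.} We share Eq.~\eqref{eq:vertex}
with~\cite{cheng19,dong}, and we evaluate the same two moments. The saving here
is one of technique. We linearize the whole estimator before taking expectations,
and then square one matrix. This removes the variance decomposition and the
separate limit lemma, with its $L^1$ and $L^2$ estimates, Jensen's inequality and
reverse triangle inequality.

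\textbf{The optimal coefficients.} Here the mechanism is different.
In~\cite[Appendix~A.3]{dong}, the function $1/K$ is maximized in the variable
$\lambda$. One of its two stationary points is discarded, and the other is
located by a sign analysis. The stationary value
\[
\frac{4\alpha^2(1-\alpha^2)(q-1)q}
{-1+2\alpha^2\big(D(2q-1)+2(q-1)^2\big)-\alpha^4N^2}
\]
is then computed, and its differences from both endpoint values are factored.
Appendices A.6, A.8 and A.11 of~\cite{dong} make similar comparisons for the
other coefficients. We use Lemma~\ref{lem:par} in place of all four, and never
compute an optimal value. For the loss of gradient averaging, we keep the
symmetry and bounded convergence argument of~\cite{dong}.

\textbf{The substitution of~\cite{ges}.} Absorbing $b$ into the weights, so that
$b\bC=s\,vv^\top+t\,\Pi$, gives a quadratic program in $(s,t)$. For unit
directions this program need not be convex. When $q=1$ its quadratic part is
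$(s+dt)(\alpha^2s+A^2t)$, which is indefinite unless $A^2=d\alpha^2$. Fixing the
signal gives a problem in one variable that is always convex.

\section{Conclusion}

The loss of the RGF estimator is determined by the square of an average of
projections. Once the signal is fixed at one, choosing the sampling distribution
is a convex problem, and each optimal coefficient of~\cite{dong} is read off from
two slopes. We have not addressed the approximations of $\beta$ or the
experiments in~\cite{dong}, and none of the results above depends on them.

\appendices
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:dp}}
\label{app:main}

\begin{proof}[Proof of (a)]
Let $\bP=\frac1q\sum_iu_iu_i^\top$. We have $f(x+h)-f(x)=g^\top h+o(\|h\|)$, and
$\|\sigma u_i\|=|\sigma|$ for every outcome. Therefore
\begin{equation}\label{eq:lin}
\hat g=\bP g+o(1)\quad\text{as }\sigma\to0,\text{ uniformly in }u_1,\dots,u_q.
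\end{equation}
Expand $\bP^2=q^{-2}\sum_{i,j}u_iu_i^\top u_ju_j^\top$. The $q$ terms with $i=j$
equal $u_iu_i^\top$ and have mean $\bC$. The others have mean $\bC^2$ by
independence. Since $\|\bP g\|\le\|g\|$, Eq.~\eqref{eq:lin} gives
\[
\E[g^\top\hat g]\to g^\top\bC g,\qquad
\E\|\hat g\|^2\to g^\top\E[\bP^2]\,g
=\Big(1-\frac1q\Big)g^\top\bC^2g+\frac1q\,g^\top\bC g .
\]
If $g^\top\bC g>0$, both limits are positive, and Eq.~\eqref{eq:vertex} yields
Eq.~\eqref{eq:main}. Otherwise $\E(u_i^\top g)^2=0$, so $\hat g\perp g$ almost
surely and $b=0$ is optimal.
\end{proof}

\begin{proof}[Proof of (b) and of Proposition~\ref{prop:dp}]
We work with a subspace $T\perp v$; part (b) is the case $T=v^\perp$. Here
$m=e^\top\bC e=\lambda\alpha^2+(1-\lambda)A^2/d$. Suppose that $\alpha,A>0$. The
share $p=\lambda\alpha^2/m$ runs over $[0,1]$ as $\lambda$ does, with the same
endpoints, and
\[
\bB=\frac{\bC}{m}=p\,\frac{vv^\top}{\alpha^2}+(1-p)\,\frac{\Pi}{A^2}.
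\]
Since $v\perp\Pi e$, Eq.~\eqref{eq:convex} becomes
\begin{equation}\label{eq:parabola}
qK=\frac{(q-1)p^2+p}{\alpha^2}+\frac{(q-1)(1-p)^2+d(1-p)}{A^2}.
\end{equation}
This is convex in $p$. Its slopes at $0$ and $1$ are
\[
\frac1{\alpha^2}-\frac{d+2q-2}{A^2}=-\frac{U}{\alpha^2A^2},
\qquad
\frac{2q-1}{\alpha^2}-\frac{d}{A^2}=\frac{W}{\alpha^2A^2}.
\]
Lemma~\ref{lem:par} gives $\lambda^*=0$ if $U\le0$, $\lambda^*=1$ if $W\le0$, and
otherwise
\begin{equation}\label{eq:odds}
\lambda^*:(1-\lambda^*)=\frac{p}{\alpha^2}:\frac{d(1-p)}{A^2}=A^2U:d\alpha^2W,
\end{equation}
which is Eq.~\eqref{eq:lambdadp}.

If exactly one of $\alpha,A$ is zero, then $\bB e$ is the same for all $\lambda$
with $m>0$. By Eq.~\eqref{eq:convex} it is best to maximize $m$. This gives
$\lambda^*=0$ for $\alpha=0$ and $\lambda^*=1$ for $A=0$, as stated. If both are
zero, the loss is constant.

Finally, for $T=v^\perp$ we have $d=D-1$ and $A^2=1-\alpha^2$. Thus
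$U=N\alpha^2-1$ and $W=2q-1-N\alpha^2$, and
$A^2U+d\alpha^2W=2Dq\alpha^2-DN\alpha^4-1$. This is Eq.~\eqref{eq:lambda}.
\end{proof}

\begin{remark}\label{rem:cross}
Without the assumption $v\perp T$, Eq.~\eqref{eq:parabola} gains the term
$2(q-1)p(1-p)\alpha_1/(\alpha A^2)$. It stays convex by Eq.~\eqref{eq:convex}. So
the two endpoint rules and Eq.~\eqref{eq:odds} remain valid after
$2(q-1)\alpha\alpha_1$ is subtracted from both $U$ and $W$.
\end{remark}

\subsection{Monotonicity of $\lambda^*$}\label{app:mono}

\begin{proof}
Let $d=D-1$ and $r=\alpha^2/(1-\alpha^2)$. Between the thresholds,
Eq.~\eqref{eq:odds} says that
\[
d\cdot\frac{\lambda^*}{1-\lambda^*}=\frac{d+2q-2-1/r}{2q-1-dr}
=1+\frac{(dr-1)(1+1/r)}{2q-1-dr}.
\]
In the middle fraction, the positive numerator increases with $r$ and the
positive denominator decreases. This proves monotonicity in $\alpha^2$. If
$1/D<\alpha^2<1$, then $dr>1$ and $U>0$. Hence $\lambda^*=1$ while $2q-1\le dr$,
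and for larger $q$ the last expression decreases in $q$. If $\alpha=1$, then
$\lambda^*=1$ for all $q$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:ga} and~\ref{thm:gadp}}\label{app:ga}

\begin{proof}
Theorem~\ref{thm:ga} is the case $T=\R^D$, where $A=1$ and $\alpha_1=\alpha$.

Since $A>0$, we have $e^\top\bP e=\frac1q\sum_i(u_i^\top\Pi e)^2>0$ almost
surely. Thus $w$ is defined, $\beta>0$, and $\hat g/\|\hat g\|\to w$ almost
surely by Eq.~\eqref{eq:lin}. Let $R$ be the orthogonal map that fixes $\Pi e$
and negates its orthogonal complement. Replacing each $u_i$ by $Ru_i$ preserves
the joint law and turns $w$ into $Rw$. So $\E w$ is a multiple of $\Pi e$, and
taking the inner product with $e$ gives $\E w=\beta\,\Pi e/A^2$. In particular,
$\E[v^\top w]=\rho$.

The limit $X=\mu v+(1-\mu)w$ of $\hat g_\mu$ therefore has
\[
m=\mu\alpha+(1-\mu)\beta\ge0,\qquad
\E\|X\|^2=\mu^2+(1-\mu)^2+2\mu(1-\mu)\rho .
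\]
The second moment is positive, because $m>0$ when $\mu<1$ and $X=v$ when $\mu=1$.
Bounded convergence in Eq.~\eqref{eq:vertex} now gives Eq.~\eqref{eq:galoss}.

If $\alpha>0$, let $p=\mu\alpha/m$, which runs over $[0,1]$ with $\mu$. Then
\[
K=\E\Big\|p\,\frac v\alpha+(1-p)\frac w\beta\Big\|^2
=\frac{p^2}{\alpha^2}+\frac{(1-p)^2}{\beta^2}+\frac{2p(1-p)\rho}{\alpha\beta}
\]
is convex in $p$. Lemma~\ref{lem:par} applies with $c=2/(\alpha\beta)^2$,
$U=\alpha(\alpha-\rho\beta)$ and $W=\beta(\beta-\rho\alpha)$. It gives the two
endpoint cases, and otherwise
\[
\mu^*:(1-\mu^*)=\frac p\alpha:\frac{1-p}\beta
=(\alpha-\rho\beta):(\beta-\rho\alpha).
\]
If $\alpha=0$, then $K=\infty$ at $\mu=1$, and elsewhere $\beta^2K=1+2\rho t+t^2$
with $t=\mu/(1-\mu)$. The minimum is at $t=(-\rho)_+$, which agrees with the
statement.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:minimax}}\label{app:minimax}

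\begin{proof}
Write $K(\bC,e)$ for the quantity in Eq.~\eqref{eq:convex}. Fix a sampling matrix
$\bC$ and a unit vector $e$ with $v^\top e=\alpha$. Let $R$ range over the
orthogonal maps that fix $v$ and act as signed permutations of an orthonormal
basis of $v^\perp$. Put $\bC_R=R^\top\bC R$ and $m_R=e^\top\bC_Re$. Then
$K(\bC_R,e)=K(\bC,Re)$ and $v^\top Re=\alpha$.

Averaging over $R$ removes the off-diagonal entries and equalizes the diagonal
entries on $v^\perp$. So the average $\bar\bC$ of the $\bC_R$ belongs to the
family~\eqref{eq:mix}. If every $m_R$ is positive, then $\bar\bC/(e^\top\bar\bC e)$
is a convex combination of the matrices $\bC_R/m_R$, with weights proportional to
$m_R$. Let $\bC^*$ be the matrix~\eqref{eq:mix} at $\lambda^*$.
Theorem~\ref{thm:main}(b) and the convexity of Eq.~\eqref{eq:convex} give
\[
K(\bC^*,e)\le K(\bar\bC,e)\le\max_R K(\bC,Re).
\]
If some $m_R$ is zero, the right side is infinite and the inequality still holds.
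The left side depends on $e$ only through $\alpha$, which proves the claim.
\end{proof}

\end{document}
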